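# THE EXACT RATE OF THE MODIFIED MANN ITERATION FOR AVERAGED MAPPINGS IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hilbert spaces, the best of the first $n$ modified Mann iterates $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$ is known to have residual $O(n^{-1/2})$. We show that this rate does not extend to Banach spaces, even for averaged mappings, and we find the rate that replaces it. For every averaging parameter and every constant step in $(0,1)$, we construct an averaged self-mapping of a bounded closed convex subset of $\ell^\infty$, with a fixed point, for which $\|x_n-Tx_n\|\ge cn^{-1/4}$ for all $n$. Conversely, in any normed space the last iterate has residual $O(n^{-1/4})$ if $T$ is averaged or firmly nonexpansive, $T$ has a fixed point, and the steps are bounded away from $0$ and $1$.

**Key Words and Phrases:** Modified Mann iteration, averaged mappings, rate of convergence, lower bounds, optimal transport.

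**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 60J10.

## 1. Introduction

In what follows, $X$ is a real normed space, $C\subset X$ is nonempty and convex, and $F(T)$ is the fixed point set of $T:C\to C$. The mapping $T$ is *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitz with $1\le k_n\to1$, and *nonexpansive* if one can take $k_n\equiv1$. It is *$\lambda$-averaged*, for $0<\lambda<1$, if $T=(1-\lambda)I+\lambda S$ with $S:C\to C$ nonexpansive. It is *firmly nonexpansive* if
$$\|Tx-Ty\|\le\|(1-t)(x-y)+t(Tx-Ty)\|\qquad\forall x,y\in C,\ t\in[0,1].$$

Schu [11] introduced the modified Mann iteration
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n,\qquad n\ge1.\tag{1.1}$$
Shehu [12] measures its progress by four residuals:
$$\text{(i) }\|x_n-T^nx_n\|,\quad\text{(ii) }\|x_{n+1}-x_n\|,\quad\text{(iii) }\|x_{n+1}-T^nx_{n+1}\|,\quad\text{(iv) }\|x_n-Tx_n\|.$$

**Theorem 1.1.** ([12, Thm. 3.1]) *Let $X$ be a Hilbert space, let $C$ be closed, and let $T$ be asymptotically nonexpansive with $\sum(k_n-1)<\infty$ and $F(T)\neq\emptyset$. If $0<a\le\alpha_n\le b<1$, then for each of (i)–(iv) the smallest of the first $n$ values is $O(n^{-1/2})$.*

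Earlier, Kohlenbach and Lambov [8] gave effective bounds in uniformly convex spaces, and Kohlenbach and Leuştean [9] obtained a best-iterate bound of the same order for (iv) in CAT(0) spaces. All these results use uniform convexity.

The Krasnoselskii–Mann iteration, which has $T$ in place of $T^n$, needs no such assumption. Extending Baillon and Bruck [1], Cominetti, Soto and Vaisman [6] proved that, for nonexpansive $T$ in any normed space, its residual after $n$ steps is at most
$$\operatorname{diam}C\Big/\sqrt{\pi\textstyle\sum_{i\le n}\alpha_i(1-\alpha_i)}.$$
Bravo and Cominetti [3] showed that this bound is sharp, and Bravo, Cominetti and Pavez-Signé [4] extended it to inexact iterations. Carrying the Banach space results of [4] over to asymptotically nonexpansive mappings is proposed in [12, Rem. 3.2(c)].

We ask how much of Theorem 1.1 survives outside Hilbert space when $T$ is averaged. This is a favourable case. By [6], $\|T^{n+1}x-T^nx\|\to0$ uniformly on a bounded domain, so Suzuki's lemma [13] shows that the residuals tend to zero. To our knowledge no rate has been published. We prove that **the exact worst-case order of all four residuals is $n^{-1/4}$**, both for the best iterate and for the last one. The upper bound holds for all steps in $[a,b]$, and the lower bound holds for every constant step.

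The exponent has the following heuristic explanation. Unfolding two nearby iterates for $t$ rounds produces two random indices at distance about $\sqrt t$. The accumulated powers of $T$ then differ by about $t^{3/2}$. The averaging inside $T^n$ can repair a discrepancy of about $\sqrt{nt}$, so repair fails from $t\approx\sqrt n$ on. A random walk avoids the origin that long with probability about $n^{-1/4}$.

Our upper bound builds on the fox-and-hare race of [6]. Our example adapts the recursive optimal transport construction of [3]. The main work is to show that no coupling beats the heuristic. Section 2 collects the tools, Section 3 proves the two bounds, and Section 4 lists what remains open.

## 2. Preliminaries

We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Constants depend only on the fixed parameters of the statement being proved. The first lemma is a recursion of the type used by Kobayashi [7]; compare [6, Prop. 6].

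**Lemma 2.1.** *If $T$ is $\lambda$-averaged or firmly nonexpansive, then*
$$\|Tx-Ty\|\le\mu\|x-Ty\|+\mu\|Tx-y\|+(1-2\mu)\|x-y\|,\tag{2.1}$$
*with $\mu=\frac{1-\lambda}{2-\lambda}$ or $\mu=\frac12$, respectively.*

*Proof.* In the first case,
$$(2-\lambda)(Tx-Ty)=(1-\lambda)(x-Ty)+(1-\lambda)(Tx-y)+\lambda(Sx-Sy).$$
In the second case, take $t=1/2$ in the definition. ∎

**Lemma 2.2.** *Let $T$ be nonexpansive and satisfy (2.1). Let $Z$ be the walk on $\mathbb Z$ that moves by $+1$ or $-1$ with probability $\mu$ each, stays put otherwise, and is stopped on leaving a given set. If $p,q\ge N$ and $Z_0=p-q$, then*
$$\|T^px-T^qy\|\le\mathbb E\,\|T^{Z_N^+}x-T^{Z_N^-}y\|.$$

*Proof.* If $N=0$ or the walk is already stopped, use nonexpansiveness. Otherwise apply (2.1) to $T^{p-1}x$ and $T^{q-1}y$, and use induction on $N$. ∎

**Lemma 2.3.** (Burkholder [5]) *For martingale differences $\chi_t$ and $q\ge2$,*
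$$\mathbb E\max_t\Big|\sum_{s\le t}\chi_s\Big|^q\lesssim_q\mathbb E\Big(\sum_t\mathbb E(\chi_t^2\mid\mathcal F_{t-1})\Big)^{q/2}+\sum_t\mathbb E|\chi_t|^q.$$

For $(A,Y)\in\mathbb R^2$ put $\rho(A,Y)=\max\{|A|,|Y|^{1/3}\}$, and let $L=\partial_A^2+A\partial_Y$.

**Lemma 2.4.** *There are $\rho_0>0$ and a Borel function $h\asymp(1+\rho)^{-2}$ on $\mathbb R^2$ that is smooth on $\{\rho>\rho_0\}$ and satisfies there*
$$-Lh\gtrsim\rho^{-17/4},\qquad|\partial_A^i\partial_Y^jh|\lesssim\rho^{-2-i-3j}\quad(i+j\le3).$$

*Proof.* Kolmogorov's kernel [10],
$$P_t(A,Y)=t^{-2}\exp\big(-A^2/t-3AY/t^2-3Y^2/t^3\big),$$
satisfies $\partial_tP_t=LP_t$. The form $A^2+3AY+3Y^2$ is positive definite. Hence, for $s\ge0$, the function $\Gamma_s=\int_0^\infty t^{-s}P_t\,dt$ is smooth and positive off the origin. It satisfies $\Gamma_s(\tau A,\tau^3Y)=\tau^{-2-2s}\Gamma_s(A,Y)$ for $\tau>0$, and integration by parts gives $L\Gamma_s=s\Gamma_{s+1}$. Take $\rho_0$ large, and put $h=\Gamma_0-\Gamma_{1/8}$ on $\{\rho>\rho_0\}$ and $h=1$ elsewhere. The estimates follow by homogeneity. ∎

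**Lemma 2.5.** *For each $\Lambda\ge1$ there is $K_1$ with the following property. Let $r\ge1$ and $(A,Y)\in\mathbb R^2$, put $\rho_m=\rho(A,Y-mr)$, and suppose that $\rho_*:=\min_{m\in\mathbb Z}\rho_m\ge K_1$. Let $\mathcal M\subset\mathbb Z$ be a finite set containing all the minimizers. Suppose that $\kappa\in[1/\Lambda,\Lambda]$ and that the random variables $\xi,\eta$ satisfy*
$$|\mathbb E\xi|\le\Lambda(1+|A|)r^{-2},\qquad|\mathbb E\xi^2-2\kappa|\le\Lambda\rho_*^{-1/2},\qquad\mathbb E\xi^6+\mathbb E\eta^6\le\Lambda.\tag{2.2}$$
*Then $H(A,Y):=\sum_{m\in\mathcal M}h(A,Y-mr)$ satisfies*
$$\mathbb E\,H(A+\xi,\,Y+\kappa A+\eta)\le(1+K_1r^{-2})\,H(A,Y).$$

*Proof.* Fix $m$ and put $\eta'=\kappa A+\eta$. Suppose that $|\xi|\le\rho_m/2$ and $|\eta|\le\rho_m^3/4$. For large $K_1$, the rectangle spanned by the increment then lies in $\{\rho\ge\rho_m/2\}$. So the increment of the $m$-th term is
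$$h_A\xi+\tfrac12h_{AA}\xi^2+h_Y\eta'+O\big(\rho_m^{-5}|\xi|^3+\rho_m^{-6}|\xi\eta'|+\rho_m^{-8}\eta'^2\big).$$
The excluded event has probability $O(\rho_m^{-6})$. Its contribution to the expectation, both of $h$ and of the Taylor polynomial, is $O(\rho_m^{-6})$. As $|A|\le\rho_m$, the expected increment is therefore
$$\kappa Lh+O(r^{-2}\rho_m^{-2})+O(\rho_*^{-1/2}\rho_m^{-4}).$$

The middle terms sum to $O(r^{-2})H$. For the others, let $J(x)=\#\{m\in\mathbb Z:\rho_m\le x\}$. Then $J(x)\asymp1+x^3/r$ for $x\ge\rho_*$, and dyadic summation gives $\sum_m\rho_m^{-4}\lesssim J(\rho_*)\rho_*^{-4}$. So the last terms sum to $O(J(\rho_*)\rho_*^{-9/2})$. The first terms are negative, and those from the minimizers alone sum to at most $-cJ(\rho_*)\rho_*^{-17/4}$. They dominate when $K_1$ is large. ∎

## 3. Main results

We begin with the upper bound.

**Theorem 3.1.** *Let $T:C\to C$ be $\lambda$-averaged or firmly nonexpansive, and let $\{x_n\}$ be generated by (1.1) with $0<a\le\alpha_n\le b<1$. Suppose that the points $T^lx_j$ $(j\ge1,\ l\ge0)$ form a set of diameter at most $D$. Then each of the residuals (i)–(iv) is at most $KDn^{-1/4}$ for every $n\ge1$, where $K$ depends only on $a$, $b$ and the number $\mu$ in (2.1).*

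One may take $D=\operatorname{diam}C$, or $D=2\|x_1-x^*\|$ for any $x^*\in F(T)$.

*Proof.* We may assume that $D=1$ and that $n$ is large. Write $e_n=\|x_n-T^nx_n\|=\|x_{n+1}-x_n\|/\alpha_n$. Nonexpansiveness gives
$$\|x_{n+1}-T^nx_{n+1}\|\le e_n,\qquad\|x_{n+1}-Tx_{n+1}\|\le e_{n+1}+e_n.$$
So it is enough to bound $\|x_{n+1}-x_n\|$.

Put $\alpha_0=1$, $x_0=x_1$ and $y_i=T^ix_i$. Then
$$x_j=\sum_{0\le i<j}p_j(i)y_i,\qquad p_j(i)=\alpha_i\prod_{i<s<j}(1-\alpha_s).$$
Let $\sigma(j)=\sum_{0\le s<j}\alpha_s$. If $i$ has law $p_j$, then
$$\mathbb E[\sigma(j)-\sigma(i)]=\sum_{s<j}\alpha_s\,\mathbb P(i\le s)=1,\qquad\mathbb E(j-i)^2\lesssim1.\tag{3.1}$$
For a small $\varepsilon>0$, to be fixed below, put $B=\lfloor\varepsilon n^{3/4}\rfloor$, $r=B/\sqrt n$ and $N=\lfloor n/4\rfloor$. Note that $rB/n\le\varepsilon^2$.

**A Markov chain.** To a state $(j,k,z)$, with $z\in\mathbb Z$, attach
$$\phi=\|T^{z^+}x_j-T^{z^-}x_k\|,\qquad\Delta=\sigma(j)-\sigma(k).$$
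The state is *lost* if $|\Delta|\ge r$, $|z|\ge B$ or $\min\{j,k\}<n/2$. It is *won* if it is not lost, $j=k$ and $z=0$. Otherwise it is *active*.

From an active state, draw $i\sim p_j$ and $i'\sim p_k$ independently and move as follows.

- If $z=0$, $j>k$ and $i<k$, move to the won state $(k,k,0)$. Proceed symmetrically if $z=0$, $k>j$ and $i'<j$.
- Otherwise move to $(i,i',Z_N)$. Here $Z$ is the walk of Lemma 2.2, started at $z+i-i'$ and stopped on leaving $\{0<|w|<B\}$.

Give $\phi$ the value $1$ on lost states. Then $\phi$ is a submartingale. Indeed, if $z=0$ and $j>k$, then $x_j-x_k=\mathbb E[\mathbf 1_{i\ge k}(y_i-y_{i'})]$, and Lemma 2.2 applies. If $z>0$, expand $x_k$, cancel $T^z$, and then expand $x_j$. This bounds $\phi$ by the mean of $\|T^ix_i-T^{i'-z}x_{i'}\|$, where we use the bound $1$ whenever an index falls below $n/2$. Both exponents are otherwise at least $N$, so Lemma 2.2 applies again. The remaining cases are symmetric.

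Start the chain at $(n+1,n,0)$. It follows that
$$\|x_{n+1}-x_n\|\le\mathbb P(\text{the chain is lost}).\tag{3.2}$$

By (3.1), $\Delta$ is a martingale with conditional variances at most some constant $c_1$. The first kind of move does not affect this, because $p_j$ conditioned on $i<k$ is $p_k$.

**A supermartingale.** Define
$$f(x)=r^2\big(1-\exp(-x/r)\big),\qquad g(z)=\frac{B^2-\big((B-|z|)^+\big)^2}{n},\qquad G=g+\frac\mu4\,\mathbf 1_{0<|z|<B}.$$
The function $g$ is $(2B/n)$-Lipschitz and vanishes at $0$. Its mean falls by $2\mu/n$ at each step of $Z$ before stopping. Since $2\mu N/n\ge\mu/4$, we get
$$\mathbb E\,G(Z_N)\le g(Z_0).\tag{3.3}$$

While $z\ne0$, let $s$ be the value of $|\Delta|$ at the first state of the current run of states with $z\neq0$. That state has distinct indices, so $s\ge a$. With $c_2=4(c_1+2)/\mu$, put
$$V=f(|\Delta|)\quad\text{if }z=0,\qquad V=f(s)+f'(s)\frac{\Delta^2-s^2}{2s}+c_2\frac rs\,G(z)\quad\text{if }z\ne0.$$
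By concavity, the first two terms of the second expression add up to at least $f(|\Delta|)$. In particular $V\ge0$. We now estimate one move, marking the next state with primes.

Consider an active state with $z\ne0$. Here $s<r$ and $\mathbb E|i-i'|\lesssim r$. For small $\varepsilon$, (3.3) gives
$$\mathbb E\,G(z')\le G(z)-\mu/4+O(\varepsilon^2)\le G(z)-\mu/8.$$
Since $0<f'\le r$, it follows that
$$\mathbb EV'-V\le\frac rs\Big(\frac{c_1}2-\frac{c_2\mu}8\Big)\le-1.$$

Now consider an active state with $z=0$ and, say, $j>k$. Then $\Delta'\ge0$. Both outcomes $(i,i')=(j-1,k-1)$ and $(j-1,k-2)$ have probability $\gtrsim1$, and for one of them $a/2\le|\Delta'-\Delta|\le2$. As $f''\le-\exp(-2)$ on $[0,2r]$, we obtain
$$\mathbb Ef(\Delta')\le f(\Delta)-c_3,$$
with $c_3>0$ independent of $\varepsilon$. If $i\ge k$, then (3.3) gives $\mathbb E(G(z')\mid i,i')\le2B\Delta'/(an)$. So the remaining part of $V'$ has mean at most $2c_2\varepsilon^2/a$. We fix $\varepsilon$ so small that this is at most $c_3/2$.

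Thus the mean of $V$ falls by a fixed positive amount at every move, and initially $V\le r$. At a state with $|\Delta|\ge r$ or $|z|\ge B$ we have $V\ge r^2/2$. Such a state is therefore reached with probability at most $2/r$. The expected number of moves is $O(r)$, so by (3.1) an index falls below $n/2$ with probability $O(r/n)$. Since $r\asymp n^{1/4}$, the theorem follows from (3.2). ∎

The next theorem shows that this rate cannot be improved, even by passing to the best iterate.

**Theorem 3.2.** *Let $\alpha,\lambda\in(0,1)$ and $C=[0,1]^{\mathbb N}\subset\ell^\infty$. There are a $\lambda$-averaged mapping $T:C\to C$ with $T0=0$, a point $x_1\in C$ and a constant $c>0$ such that the iteration (1.1) with $\alpha_n\equiv\alpha$ satisfies, for every $n\ge1$,*

(i) $\min_{1\le j\le n}\|x_j-T^jx_j\|\ge cn^{-1/4}$,

(ii) $\min_{1\le j\le n}\|x_{j+1}-x_j\|\ge cn^{-1/4}$,

(iii) $\min_{1\le j\le n}\|x_{j+1}-T^jx_{j+1}\|\ge cn^{-1/4}$,

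(iv) $\min_{1\le j\le n}\|x_j-Tx_j\|\ge cn^{-1/4}$.

*Proof.* **Step 1. The mapping.** A *node* is a pair of integers $\nu=(j,l)$ with $j\ge1$ and $0\le l\le j$. We call $j$ its *index*. Add an extra point $o$, and define finitely supported probability measures by
$$\pi_{(1,0)}=\delta_o,\qquad\pi_{(j,l+1)}=(1-\lambda)\pi_{(j,l)}+\lambda\delta_{(j,l)},\qquad\pi_{(j+1,0)}=(1-\alpha)\pi_{(j,0)}+\alpha\pi_{(j,j)}.$$

Let $W_d$ denote the optimal transport cost for a pseudometric $d$. There is a pseudometric $d\le1$ such that, for all nodes $\nu,\nu'$,
$$d(o,\nu)=1,\qquad d(\nu,\nu')=W_d(\pi_\nu,\pi_{\nu'}).\tag{3.4}$$
To obtain it, start with distance zero between all nodes and iterate (3.4). The resulting pseudometrics increase, and their limit satisfies (3.4) because the supports are finite.

By Kantorovich duality, for each pair of nodes there is a $1$-Lipschitz function $f$ with values in $[0,1]$ and $|\pi_\nu(f)-\pi_{\nu'}(f)|=d(\nu,\nu')$. List these functions as $f_2,f_3,\dots$, and let $f_1\equiv1$. Put $w_\nu=(\pi_\nu(f_m))_{m\ge1}\in C$. Then $\|w_\nu\|=1$ and $\|w_\nu-w_{\nu'}\|=d(\nu,\nu')$. Define
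$$(Sx)_m=\max\Big\{0,\ \sup_\nu\big(f_m(\nu)-\|x-w_\nu\|\big)\Big\},\qquad T=(1-\lambda)I+\lambda S.$$
Then $S:C\to C$ is nonexpansive, $S0=0$, and $(Sw_\nu)_m=f_m(\nu)$. With $x_1=w_{(1,0)}$, induction gives $T^lx_j=w_{(j,l)}$ for $0\le l\le j$. It remains to bound $d$ from below.

**Step 2. A pair of walks.** The measure $\pi_\nu$ is the law of the endpoint of the following *step* from $\nu$.

- From $(j,l)$ with $l\ge1$, go to $(j,l-1)$. We call this a *trial*. After it, the step ends with probability $\lambda$ and continues otherwise.
- From $(j,0)$ with $j\ge2$, go to $(j-1,j-1)$ with probability $\alpha$, in which case the index $j-1$ is *selected*. Otherwise go to $(j-1,0)$. In both cases the step continues.
- From $(1,0)$, go to $o$, which is absorbing.

Let $\zeta$ be the number of steps needed to reach $o$ from $(j,l)$. Given the selections, $\zeta-1$ is binomial with success probability $\lambda$, and its number of trials is $l$ plus the sum of the selected indices. Hence its mean $u$ and variance $v$ satisfy
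$$u(j,l)=1+\lambda l+\lambda\alpha\,\frac{j(j-1)}2,\qquad v(j,l)=\gamma\,u(j,l)^{3/2}+O(j^2),\tag{3.5}$$
with $\gamma=\gamma(\alpha,\lambda)>0$. Put $u(o)=v(o)=0$.

Run two walks $\nu_t=(j_t,l_t)$ and $\nu_t'=(j_t',l_t')$, coupling the endpoints of each step by an optimal plan in (3.4). Given the endpoints, sample the paths inside the step independently. Conditionally on the joint past $\mathcal F_t$, each walk makes its step with the correct law.

Up to time $\min\{\zeta,\zeta'\}$, both $d(\nu_t,\nu_t')$ and $M_t:=u(\nu_t)-u(\nu_t')$ are martingales. At that time $d=\mathbf 1_{\zeta\ne\zeta'}$. If both starting indices are at most $n$, the Cauchy–Schwarz inequality and (3.5) give
$$d(\nu_0,\nu_0')=\mathbb P(\zeta\ne\zeta')\ge\frac{M_0^2}{\mathbb E(\zeta-\zeta')^2}\gtrsim\min\{1,M_0^2/n^3\}\qquad(M_0\neq0).\tag{3.6}$$

We will prove the much stronger statement that, for some constant $K$,
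$$\text{indices at most }n\ \text{ and }\ |M_0|\ge Kn^{5/4}\quad\Longrightarrow\quad d(\nu_0,\nu_0')\gtrsim1.\tag{3.7}$$

**Step 3. One step of one walk.** Let the index be at most $n$, and put $\theta=\sqrt{1-\lambda}$. Define the martingale differences
$$\chi_{t+1}=u(\nu_{t+1})-u(\nu_t)+1,$$
with $\chi_{t+1}=0$ after absorption.

The number of trials in a step is dominated by a geometric variable. The index changes with probability $\theta^{2l_t}$. Given that it changes, its decrease has a geometric tail, since the step ends at each new index with probability at least $\alpha\lambda$. By (3.5),
$$\mathbb E(|\chi_{t+1}|^q\mid\mathcal F_t)\lesssim_q1+n^q\theta^{2l_t}.\tag{3.8}$$

Define the *phase* by $\Phi_0=-l_0/j_0$, adding $1/j$ for each trial made at index $j$. Before absorption,
$$\Phi_t\equiv-l_t/j_t\pmod1.\tag{3.9}$$
If $j_t\ge n/2$, the same tail bounds show that the mean increment of $\Phi$ is $1/(\lambda j_t)+O(n^{-2})$. With $\beta=\sqrt{\alpha/(2\lambda)}$, we thus have
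$$\mathbb E(\Phi_{t+1}-\Phi_t\mid\mathcal F_t)=\beta u(\nu_t)^{-1/2}+O(n^{-2}),\qquad\mathbb E(|\Phi_{t+1}-\Phi_t|^q\mid\mathcal F_t)\lesssim_qn^{-q}.\tag{3.10}$$

**Step 4. Many steps of the pair.** In proving (3.7) we may take $n$ to be the larger index, say that of $\nu_0$. By (3.6), we may also assume that $n$ is large and $|M_0|\le n^{3/2}$. Put
$$r=n^{1/4},\qquad N=\lceil n^{3/2}\rceil,\qquad U_k=u(\nu_0)-kN,\qquad\tilde U_k=U_k/n^2.$$
We consider only those $k$ with $U_k\ge0.9\,U_0$. Define
$$\omega_k=\Big(\frac\beta{3\gamma}\Big)^{1/3}\tilde U_k^{-2/3},\qquad\kappa_k=\frac{\beta}{2\omega_k}\tilde U_k^{-3/2}=\frac32\gamma\,\omega_k^2\,\tilde U_k^{1/2}.$$
Then $\omega_k\asymp\kappa_k\asymp1$ and $\omega_{k+1}/\omega_k=1+O(r^{-2})$. The rescaled pair is
$$A_k=\omega_kM_{kN}/n^{5/4},\qquad Y_k=r(\Phi'_{kN}-\Phi_{kN}).$$
Let $\rho_*$ be as in Lemma 2.5 for $(A_k,Y_k)$. Call time $k$ *regular* if $u(\nu_{kN})$ and $u(\nu'_{kN})$ are both within $n^{7/4}$ of $U_k$.

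**Claim.** *There are constants $\Lambda$ and $K_0$, depending only on $\alpha$ and $\lambda$, with the following property. If $k$ is regular, $|A_k|\le r$ and $\rho_*\ge K_0$, then*
$$\xi_k=A_{k+1}-A_k\qquad\text{and}\qquad\eta_k=Y_{k+1}-Y_k-\kappa_kA_k$$
*satisfy (2.2) with $\kappa=\kappa_k\in[1/\Lambda,\Lambda]$, conditionally on $\mathcal F_{kN}$.*

To prove the Claim, shift time so that these steps are $0\le t\le N$. Note that $\rho_*\le r$. Call an event *negligible* if its probability is $O(n^{-q})$ for every $q$. All our variables are bounded by a fixed power of $n$, so such events can be discarded in the moment estimates.

*Counting trials.* By Chernoff's bound, off a negligible event each walk makes at most $2(|I|+n)/\lambda$ trials during every interval $I$ of these steps. Each walk starts at an index of at least $0.9n$. Off a negligible event, at least $\alpha n/4$ indices in $[n/2,0.9n)$ are selected, and passing them takes $\gtrsim n^2$ trials. So both indices stay at least $n/2$.

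During $I$, a walk therefore visits $O(1+|I|/n)$ indices, and at each of them $l_t$ strictly decreases. Hence, for either walk,
$$\sum_{t\in I}\theta^{l_t}\lesssim1+|I|/n.\tag{3.11}$$

*The increment of $A$.* Lemma 2.3, (3.8) and (3.11) give
$$\Big\|\max_{t\le N}\Big|\sum_{s\le t}\chi_s\Big|\,\Big\|_{L^q}\lesssim_qn^{5/4},\tag{3.12}$$
and likewise for $\chi'$. So $\xi_k$ has bounded moments, and
$$\mathbb E\xi_k=(\omega_{k+1}/\omega_k-1)A_k+O(n^{-10}).$$
Moreover, off a negligible event, $u(\nu_t)$ and $u(\nu_t')$ stay within $2n^{7/4}$ of $U_k$.

*The increment of $Y$.* By (3.10) and the mean value theorem, the conditional mean increment of $\Phi'-\Phi$ is
$$\tfrac\beta2U_k^{-3/2}M_t\big(1+O(1/r)\big)+O(n^{-2}).$$
Apply Lemma 2.3 to the martingale part, stopped if an index falls below $n/2$. Its maximum is $O(\sqrt N/n)=O(1/r)$ in every $L^q$. Using (3.12) and $|A_k|\le r$, we conclude that
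$$\eta^*:=\max_{t\le N}\big|r(\Phi_t'-\Phi_t)-Y_k-\kappa_kA_kt/N\big|$$
has bounded moments of every order. In particular, so does $\eta_k$.

*The variances.* By (3.5), (3.12) and Taylor's formula,
$$\mathbb E\Big(\sum_{t\le N}\chi_t\Big)^2=v(\nu_0)-\mathbb Ev(\nu_N)=\tfrac32\gamma\sqrt{U_k}\,N\big(1+O(1/r)\big),$$
and likewise for $\chi'$. By the definition of $\kappa_k$, the middle condition in (2.2) will follow from
$$\Big|\mathbb E\sum_{t\le N}\chi_t\chi_t'\Big|\lesssim n^{5/2}\rho_*^{-1/2}.\tag{3.13}$$

*The covariance.* By (3.8) and the conditional Cauchy–Schwarz inequality, the left side of (3.13) is
$$\lesssim\mathbb E\sum_{t<N}(1+n\theta^{l_t})(1+n\theta^{l_t'}).$$
In view of (3.11), it suffices to show that
$$\mathbb E\sum_{t<N}\theta^{l_t+l_t'}\lesssim\sqrt n\,\rho_*^{-1/2}.\tag{3.14}$$

Terms with $l_t+l_t'\ge\sqrt n$ are exponentially small. For the other terms, (3.9) shows that $r(\Phi_t'-\Phi_t)$ is within $1$ of $r\mathbb Z$. If $\eta^*\le\sqrt{\rho_*}$, such a time $t$ belongs to the set
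$$E=\big\{t\le N:\operatorname{dist}(Y_k+\kappa_kA_kt/N,\ r\mathbb Z)\le2\sqrt{\rho_*}\big\}.$$
There are two cases.

- If $|A_k|<\rho_*$, then $\operatorname{dist}(Y_k,r\mathbb Z)=\rho_*^3$, so $E$ is empty when $K_0$ is large.
- If $|A_k|=\rho_*$, then $E$ consists of $O(1)$ intervals of length $O(N\rho_*^{-1/2})$, because $|A_k|\le r$.

In either case (3.11) bounds the sum by $O(\sqrt n\rho_*^{-1/2})$. The event $\eta^*>\sqrt{\rho_*}$ has probability $O(\rho_*^{-1/2})$, and on it (3.11) bounds the sum by $O(\sqrt n)$. This proves (3.14) and the Claim.

**Step 5. Proof of (3.7).** Take $K_1\ge K_0$ as in Lemma 2.5, large enough that (2.2) also implies $\mathbb E\xi^2\ge1/\Lambda$. Let $\varepsilon>0$ be small, and let $n$ be large in terms of $\varepsilon$. By (3.6) we may assume that $|A_0|<\varepsilon r$. Let $\tau$ be the first $k$ at which one of the following holds:

(a) $|A_k|\ge\varepsilon r$;

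(b) $k\ge60\Lambda\varepsilon^2r^2$;

(c) $k$ is not regular, or $|Y_k|>61\Lambda^2\varepsilon^3r^3$;

(d) $\rho_*<K_1$.

For small $\varepsilon$ we have $\tau\le r^2$ and $U_\tau\ge0.9\,U_0$, and the Claim applies at every $k<\tau$. We show that each of (b), (c) and (d) is unlikely.

For (b), note that at $k<\tau$ the conditional mean increment of $A_k^2$ is at least $1/(2\Lambda)$, by (2.2) and the smallness of $\varepsilon$. The sixth moment bound gives
$$\mathbb EA_\tau^2\le2\varepsilon^2r^2+2\,\mathbb E\max_{k<\tau}\xi_k^2\le3\varepsilon^2r^2.$$
So $\mathbb E\tau\le6\Lambda\varepsilon^2r^2$, and (b) holds at $\tau$ with probability at most $1/10$.

For (c), the martingales $\sum\chi_t$ and $\sum\chi_t'$ have variance $O(n^3)$. By Doob's inequality, regularity fails with probability $O(n^{-1/2})$. Also
$$|Y_\tau|\le r+\Lambda\varepsilon r\tau+\sum_{k<\tau}|\eta_k|,$$
and the last sum has mean $O(r^2)$. So (c) holds at $\tau$ with probability at most $1/10$ for large $n$.

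For (d), use Lemma 2.5 with $\mathcal M=\{m:|m|\le62\Lambda^2\varepsilon^3r^2\}$. This set contains all the minimizers at every $k<\tau$. It also contains them at $\tau$ if (d) holds and (c) does not. Hence
$$(1+K_1r^{-2})^{-k}H(A_k,Y_k),$$
stopped at $\tau$, is a nonnegative supermartingale. Since $|A_0|\gtrsim K$, its initial value satisfies
$$H(A_0,Y_0)\lesssim K^{-2}+\sum_{1\le i\le2|\mathcal M|}(ir)^{-2/3}\lesssim K^{-2}+\varepsilon.$$
On the event that (d) holds at $\tau$ and (c) does not, its final value is $\gtrsim(1+K_1)^{-2}\exp(-K_1)$. Fix $K$ large and $\varepsilon$ small so that this event has probability at most $1/10$.

With probability at least $7/10$, therefore, (a) holds at $\tau$ and (c) does not. In that case neither walk has been absorbed and $|M_{\tau N}|\gtrsim\varepsilon n^{3/2}$. By (3.6), $d(\nu_{\tau N},\nu'_{\tau N})\gtrsim\varepsilon^2$. The martingale property of $d$ now gives (3.7).

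**Step 6. Conclusion.** Start from any two nodes with indices at most $n$, where $n$ is large, and with $|M_0|<Kn^{5/4}$. Let $\tau$ now be the first step at which $|M_t|\ge Kn^{5/4}$ or a walk is absorbed.

There are $O(n^2)$ steps, and $|M_t|\lesssim n^2$ throughout. By (3.8), the event that some $|\chi_t|$ or $|\chi_t'|$ exceeds $n^{5/4}$ is negligible. Hence
$$|M_0|\le\mathbb E|M_\tau|\le(K+2)n^{5/4}\,\mathbb P(M_\tau\ne0)+1.$$
If $M_\tau\ne0$, then either exactly one walk has been absorbed or (3.7) applies. In both cases $d(\nu_\tau,\nu_\tau')\gtrsim1$. Together with (3.7), this gives
$$d(\nu,\nu')\gtrsim\min\big\{1,\ n^{-5/4}\big(|u(\nu)-u(\nu')|-1\big)\big\}\tag{3.15}$$
for all nodes $\nu,\nu'$ with indices at most $n$.

The residuals (i) and (iii) equal $d((n,0),(n,n))$ and $d((n+1,0),(n+1,n))$. In both cases the values of $u$ differ by $\lambda n$, so both residuals are $\gtrsim n^{-1/4}$. Residual (ii) is $\alpha$ times residual (i).

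For (iv), Kantorovich duality gives
$$\|x_n-Tx_n\|=\lambda W_d(\pi_{(n,0)},\delta_{(n,0)})\ge\alpha\lambda^2\,d\big((n,0),(n-1,n-2)\big),$$
because $\pi_{(n,0)}$ gives mass $\alpha\lambda$ to $(n-1,n-2)$. At these two nodes the values of $u$ differ by $\lambda(1-\alpha)n+O(1)$, so (3.15) applies again.

For the finitely many small $n$, all four residuals are positive by (3.6). Since $n^{-1/4}$ is decreasing, the bounds pass to the minima. ∎

We record three consequences.

**Remark 3.3.** (a) Computing $x_n$ takes $m=n(n-1)/2$ evaluations of $T$. So the worst-case residual of (1.1) for averaged mappings has exact order $m^{-1/8}$. By [6], the Krasnoselskii–Mann iteration achieves $O(m^{-1/2})$ on the same mappings. The two schemes therefore behave differently even for nonexpansive $T$, in contrast to [12, Rem. 3.2(b)].

(b) An extension of the bound of [4] to (1.1) in general Banach spaces cannot keep its leading term of order $n^{-1/2}$. Theorem 3.2 rules this out already for zero errors and $k_n\equiv1$.

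(c) For a fixed number $n_0$ of iterations, the example can be made finite-dimensional. In Step 1, keep only the nodes of index at most $n_0+1$, the functions $f_m$ chosen for pairs of them, and $f_1$. The lower bounds then hold for $n\le n_0$, with the same constant, in a cube of dimension $O(n_0^4)$ under the maximum norm.

## 4. Final remarks

For averaged mappings, passing from Hilbert spaces to arbitrary normed spaces lowers the exponent in Theorem 1.1 from $1/2$ to exactly $1/4$. Our lower bound is proved for constant steps and averaged mappings. We have not shown that it holds for each individual step sequence in $[a,b]$, or for firmly nonexpansive mappings. Our upper bound uses (2.1) and makes no claim about general nonexpansive or asymptotically nonexpansive mappings.

The operator $L$ generates the Kolmogorov diffusion, whose couplings were studied by Ben Arous, Cranston and Kendall [2]. Here the two walks can be correlated effectively only when their phases nearly agree, and this restriction produces the lower bound. It would be interesting to know whether a rate slower than $n^{-1/2}$ can occur for an equivalent norm on a Hilbert space.
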